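# HERON: SHARED MUTATION TREES WITHIN 1 + ε log k OF OPTIMAL, AND NO o(log k) UNDER GAP-ETH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A family of specialized protein variants is cheaper to build when its members inherit mutations from common intermediates. We study how much of this saving an efficient algorithm can secure when mutations are never undone and any intermediate may be built. Finding the cheapest tree for $k$ prescribed variants is then the Camin–Sokal parsimony problem. For every fixed $\varepsilon>0$, we give a deterministic polynomial-time algorithm, HERON, with approximation ratio $1+\varepsilon\log k$. Assuming the randomized Gap Exponential Time Hypothesis (Gap-ETH), we prove that no polynomial-time algorithm has ratio $o(\log k)$. Under this hypothesis, the threshold is therefore logarithmic but has no optimal leading constant. The same threshold governs budgeted specialist repertoires when each condition has a unique best reachable variant and these variants are jointly affordable.

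## 1 INTRODUCTION

Machine-learning-guided protein engineering increasingly asks for several variants, each suited to a different substrate or environment. EGRET (Anonymous, 2027) makes their joint construction part of the design problem. It returns a mutation tree rooted at a scaffold and pays once for each shared step. Its assay policy solves a tree problem for every posterior sample, and its regret guarantee contains the unquantified error of this solver. This leaves a basic question open: if an affordable repertoire exists, can we find a tree that builds it?

Consider a campaign in which every assay has been performed and the best variant for each substrate is known. Only the intermediates remain to be chosen. If mutations could be reverted, a minimum spanning tree would come within a factor of two of the optimum. Without reversions, a variant that lacks one early mutation must leave the trunk before that mutation is installed. It then pays again for everything installed afterwards. A standard divide-and-conquer argument limits the damage to a factor $O(\log k)$.

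One might expect either a much better algorithm or a barrier at a fixed multiple of $\log k$, as for set cover (Feige, 1998). Under Gap-ETH, neither occurs. Every positive multiple of $\log k$ is achievable in polynomial time, and no smaller order of growth is.

HERON (Hierarchical Elimination of Reversions Over Nets) first builds a tree with few reversions, then makes it shallow, and finally removes the reversions. The lower bound uses zero-knowledge encodings to hide a cheap lineage for an entire family of variants.

**Contributions.** ① **A logarithmic approximation scheme.** For prescribed variants, we achieve ratio $1+\varepsilon\log k$ in polynomial time for every fixed $\varepsilon>0$, and ratio $o(\log k)$ in slightly superpolynomial time (Theorem 1). ② **A matching lower bound.** Under randomized Gap-ETH, polynomial time cannot achieve $o(\log k)$ (Theorem 2). ③ **A budget threshold for repertoires.** Suppose that each condition has a unique best reachable variant and that these fit within the budget and the leaf cap $K$. Multiplying the budget by $4+\varepsilon\log K$ lets us recover all specialist headroom efficiently. Under Gap-ETH, multiplying it by $o(\log K)$ guarantees no constant fraction (Corollary 3).

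## 2 RELATED WORK

**Irreversible parsimony.** Camin & Sokal (1965) introduced parsimony with irreversible characters, and Day et al. (1986) proved it NP-hard. It is the Steiner arborescence problem on the directed hypercube. Mahapatra et al. (2021) give parameterized algorithms, as well as approximation ratios that depend on mutation depth or on parameters of the optimum. The $O(\log k)$ ratio follows from a spanning tree and the folklore segment-tree treatment of offline deletions, and we do not claim it. Ghosh et al. (2015) obtain logarithmic ratios for a closely related set-merging problem. The hypercube structure matters: recent work gives conditional superpolylogarithmic hardness for directed Steiner tree in general graphs (arXiv:2612.22610; arXiv:2612.30711).

**Tree approximation.** Our first stage adapts the bounded components of Borchers & Du (1997) and the relative greedy method of Zelikovsky (1996). Our last stage combines heavy paths (Sleator & Tarjan, 1983) with a decomposition trade-off in the style of Bentley & Saxe (1980). The first stage lengthens the tree, which cancels the saving in the last. The multiscale stage between them removes this cancellation.

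**Hardness through zero knowledge.** Manurangsi (2017) and Chalermsook et al. (2017) derive gaps between large and small bicliques from Gap-ETH, the latter using vertex sampling as we do. Manurangsi et al. (2021) obtain locally sparse negative instances from a strong planted clique hypothesis. These reductions hide one dense subgraph, whereas we need dense subgraphs that cover nearly every edge. Using zero knowledge to obtain such covers is an idea of Feige & Kilian (1998). Our encoding also draws on probing-secure circuits (Ishai et al., 2003), Tseitin parity constraints, and row–column consistency checks (Ben-Or et al., 1988). Our sparsification uses the fingerprint method of Kleitman & Winston (1982).

## 3 PROBLEM FORMULATION

**Shared construction.** Identify a sequence with its set $x\subseteq[n]$ of mutations, so that the scaffold is $\emptyset$. Let $X$ consist of $k$ distinct nonempty *targets*. A *relaxed lineage* is a rooted tree labelled by sets, in which the root has label $\emptyset$ and every target appears as a label. We use the same symbol for a node and its label. The *gain* and *loss* of the tree are

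$$g:=\sum_{u\to v}|v\setminus u|,\qquad \ell:=\sum_{u\to v}|u\setminus v|, \tag{1}$$

where the sums run over parent–child edges. A *lineage* is a relaxed lineage with zero loss, and its *cost* is its gain. Write $L$ for the minimum cost, $\Lambda:=\max_{x\in X}|x|$ and $\kappa:=\min\{k,\Lambda\}$. Then $L\ge\max\{k,\Lambda\}$. The case $\kappa=1$ is trivial, so assume $\kappa\ge2$. The symbol $\log$ denotes the binary logarithm.

**Budgeted repertoires.** We use the objective of Anonymous (2027) for a fixed niche $C$, with edits that only install mutations. Each round installs at most $w$ mutations. A tree $T$ has at most $K$ leaves $\partial T$, chosen from a library with utilities $f(x,c)\in[0,1]$. Intermediates need not belong to the library. The score is

$$\Phi_R(T):=\frac{|C|^{-1}\sum_{c\in C}\max_{x\in\partial T}f(x,c)-G_R}{U_R-G_R}. \tag{2}$$

Here $G_R$ is the best mean utility of one library sequence reachable in $R$ rounds. The ceiling $U_R>G_R$ is the mean of the condition-wise maxima over those sequences. When a tree may exceed $R$ rounds, these two anchors stay fixed.

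**Complexity assumption.** Randomized Gap-ETH (Dinur, 2016; Manurangsi & Raghavendra, 2017) asserts the following, in its standard bounded-occurrence form. There are constants $\delta,\gamma_0>0$ and $\Delta_0$ such that no bounded-error algorithm running in time $O(2^{\gamma_0N})$ distinguishes satisfiable 3-CNF formulas from those in which every assignment violates at least $\delta N$ clauses. Here $N$ is the number of clauses, and each variable occurs at most $\Delta_0$ times.

**Biological interpretation.** A mutation may be a position–residue pair. Every intermediate produced by HERON is a subset of a target, so it never contains conflicting substitutions.

## 4 METHODOLOGY

HERON takes an integer parameter $m\ge4$. Order $X_0:=X\cup\{\emptyset\}$ by increasing size, break ties arbitrarily, and denote the order by $\prec$. Let $d$ be Hamming distance, and put $r_x:=\min_{y\prec x}d(x,y)$ for $x\in X$.

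### 4.1 Low-Reversion Fans

**Local sharing.** A *fan* is a pair $(y,Q)$ with $y\in X_0$, $Q\subseteq X$, $1\le|Q|\le2^m$, and $y\prec x$ for all $x\in Q$. Its *hub* is $z:=y\cap\bigcap_{x\in Q}x$. The fan represents reverting from $y$ to $z$ and then building each member of $Q$. Its *price* is

$$\underbrace{|y\setminus z|}_{\text{loss}}+\frac1{m2^m}\underbrace{\sum_{x\in Q}|x\setminus z|}_{\text{gain}}. \tag{3}$$

**Greedy cover.** Give target $x$ weight $r_x$. Repeatedly choose the fan with the least price per unit of newly covered weight, until all targets are covered. Assign each target to the first chosen fan that covers it.

### 4.2 Multiscale Shortcuts

**Nested nets.** Put $\beta:=\lceil\sqrt{\log\kappa}\rceil$, $B:=2^\beta$ and $H:=\beta+3$. For a shift $j\in\{0,\dots,\beta-1\}$, define

$$\sigma_i:=2^jB^{i-2}\Lambda/\kappa,\qquad 0\le i\le H. \tag{4}$$

Set $Z_{-1}:=X_0$. Form $Z_i$ by scanning $Z_{i-1}$ in order and keeping each point whose distance from all previously kept points is at least $\sigma_i$. Since $\sigma_H>\Lambda$, we have $Z_H=\{\emptyset\}$.

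Summing the distances across scales shows that each $y\in X_0$ has a *proxy* $p_i(y)\in Z_i$ with

$$p_i(y)\preceq y,\qquad d(y,p_i(y))\le2\sigma_i. \tag{5}$$

The *rank* of $y$ is the largest $i$ with $y\in Z_i$.

**Parent selection.** A target $x$ of rank $i$ receives a parent as follows.

- (a) If $i=-1$, use $p_0(x)$.
- (b) If $i\ge0$ and $r_x<\sigma_i$, use the point $y\in Z_i$ with $y\prec x$ that minimizes $|x\setminus y|+H^{3/2}|y\setminus x|$.
- (c) Otherwise, use the hub of its assigned fan.

Each hub used in (c) is a separate node. The hub of $(y,Q)$ receives parent $p_{i'}(y)$, where $i'$ is the largest rank among its children.

**Depth reduction.** The *generation* of a target is its number of target ancestors in this tree. For each rank $0\le i<H$, choose the residue modulo $B^2$ that is least frequent among the generations of rank-$i$ targets. Reattach each rank-$i$ target $x$ with that residue to $p_{i+1}(x)$. All reattachments are simultaneous.

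### 4.3 Reversion Elimination

Proposition A.4 converts a relaxed lineage into a lineage. It has a parameter $b$ that makes gains cheaper and losses more expensive. HERON uses $b=\lfloor\sqrt m\rfloor$, after cutting the tree into pieces of $O(\kappa)$ nodes. It tries all $\beta$ shifts and returns the cheapest result.

## 5 GUARANTEES

### 5.1 The Approximation Threshold

**Theorem 1 (Logarithmic approximation scheme).** *For every integer $m\ge4$, HERON runs in deterministic time $k^{O(2^m)}n^{O(1)}$ and returns a lineage of cost*

$$O\!\left(\frac{\log\kappa}{\log m}+4^m(\log\kappa)^{3/4}\right)L, \tag{6}$$

*with absolute implied constants. Consequently:*

*(a) For every fixed $\varepsilon>0$, the ratios $\varepsilon\log\kappa+O_\varepsilon(1)$ and $1+\varepsilon\log k$ are achievable in polynomial time.*

*(b) For every function $\omega(k)\to\infty$ with $\omega\ge1$ that is computable in time $k^{O(1)}$, ratio $o(\log k)$ is achievable in time $k^{O(\omega(k))}n^{O(1)}$.*

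**Theorem 2 (Matching hardness).** *Under randomized Gap-ETH, no randomized polynomial-time algorithm returns, on every input and with probability at least $2/3$, a lineage of cost $o(\log k)\cdot L$.*

Appendices A and B contain the proofs.

### 5.2 Consequences for Repertoire Selection

**Corollary 3 (Budget threshold for headroom).** *Consider instances in which all utilities are known, each condition has a unique best reachable sequence, and some tree with at most $R$ rounds and $K$ leaves has $\Phi_R=1$.*

*(a) For every fixed $\varepsilon>0$, a polynomial-time algorithm finds a tree with $\Phi_R=1$, at most $K$ leaves, and at most $(4+\varepsilon\log K)R$ rounds.*

*(b) Assume randomized Gap-ETH. Fix $\varphi_0>0$ and a function $\alpha(K)=o(\log K)$. No bounded-error polynomial-time algorithm finds, on all such instances, a tree with $\Phi_R\ge\varphi_0$ and at most $\alpha(K)R$ rounds. This holds even for $w=1$.*

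The hard instances have $U_R=1$ and $G_R=1/K$. Under Gap-ETH, therefore, when $K$ is part of the input, no polynomial-time search keeps the solver error $\epsilon_{\rm opt}$ in EGRET's Eq. 46 below a constant less than one on all instances.

**Corollary 4 (Set merging).** *Consider merging $k$ sets along a binary tree so as to minimize the total size of the unions at all nodes (Ghosh et al., 2015). For every fixed $\varepsilon>0$, ratio $1+\varepsilon\log k$ is achievable in polynomial time. Under randomized Gap-ETH, ratio $o(\log k)$ is not.*

## A THEORETICAL FOUNDATION: THE ALGORITHM

### A.1 Structure of an Optimal Lineage

Fix an optimal lineage $T^\star$. By pruning, suppressing nodes with one child, and adding zero-cost edges, we may assume that it is a full binary tree with leaf set $X_0$. For an internal node $v$, define

$$\pi(v):=\min_{u\text{ child of }v}\ \max_{x\text{ leaf below }u}(|x|-|v|).$$

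**Proposition A.1 (Branch points).** *We have $\sum_v\pi(v)\le L$. Moreover, let $\emptyset\in Z\subseteq X_0$. Each $x\in Z\setminus\{\emptyset\}$ has a predecessor $y_x\in Z$ and a common ancestor $v_x$ of $x$ and $y_x$ with the following properties. The nodes $v_x$ are distinct. With $a_x:=|x|-|v_x|$ and $h_x:=|y_x|-|v_x|$,*

$$|x\setminus y_x|\le a_x,\qquad |y_x\setminus x|\le h_x\le\min\{a_x,\pi(v_x)\},\qquad \sum_xa_x\le L. \tag{7}$$

*Proof.* At each internal node, prefer a child that leads to a largest leaf. The path that leaves $v$ through its other child and then follows preferred children has cost $\pi(v)$. These paths are edge-disjoint, which proves the first claim.

Let $v_x$ be the nearest ancestor of $x$ that has a leaf of $Z$ preceding $x$ below it. Let $y_x$ be the first leaf of $Z$ below $v_x$. Below each edge of the path from $v_x$ to $x$, the first leaf of $Z$ is $x$. These paths are therefore edge-disjoint, and $\sum a_x\le L$.

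The node $v_x$ determines $x$ as the later of the first $Z$-leaves below its two children. The remaining inequalities follow because $v_x\subseteq x\cap y_x$, $|y_x|\le|x|$, and the two leaves lie below different children. □

In particular, $d(x,y_x)\le2a_x$. Taking $Z=X_0$ and $Z=Z_i$ gives

$$\sum_{x\in X}r_x\le2L,\qquad |Z_i\setminus\{\emptyset\}|\le2L/\sigma_i\quad(i\ge0). \tag{8}$$

### A.2 Few Reversions at Small Depth

**Proposition A.2 (Fan cover).** *The chosen fans have total loss $O(L\log m/m)$ and total gain $O(2^mL\log m)$.*

*Proof.* We first exhibit a cover of price at most $2L/m$. Apply Proposition A.1 with $Z=X_0$. The map $x\mapsto v_x$ is then a bijection onto the $k$ internal nodes.

Choose a residue modulo $m$ such that the nodes $v_x$ at depths with this residue satisfy $\sum h_x\le L/m$. Call these nodes and the root *cut nodes*. Assign each internal node to its nearest cut ancestor, possibly itself. Each resulting class has at most $2^m-1$ nodes.

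For a cut node $v$, let $y$ be the first leaf below $v$, and let $Q$ contain the targets $x$ with $v_x$ in the class of $v$. Since $y\preceq y_x\prec x$, this is a fan, and its hub contains $v$. Its loss is at most $|y|-|v|$. This quantity is zero at the root and equals $h_x$ when $v=v_x$. The total loss is thus at most $L/m$.

A member $x$ contributes gain at most $a_x+(|v_x|-|v|)$. The second terms count each edge of $T^\star$ at most $2^m-1$ times, so the total gain is at most $2^mL$. The total price is at most $2L/m$.

Now suppose that weight $u$ is uncovered during the greedy procedure. By averaging, some fan of this cover has ratio at most $2L/(mu)$. The fan joining an uncovered target to its nearest predecessor has ratio at most one. By Eq. 8, the greedy cover has price at most

$$\int_0^{2L}\min\Big\{1,\frac{2L}{mu}\Big\}\,du=\frac{2L}{m}(1+\ln m).$$

Equation 3 gives both claims. □

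**Why shortcuts are needed.** Reversion elimination multiplies gain by a factor proportional to the logarithm of the depth. The next proposition reduces that logarithm to $O(H)$ while keeping the fans' excess gain as an additive term.

**Proposition A.3 (Shallow relaxed lineage).** *For some shift, Section 4.2 produces a relaxed lineage with at most $2k+1$ nodes, depth $2^{O(H)}$, and*

$$g=O\big((H+2^m\log m)L\big),\qquad \ell=O\Big(\Big(\frac{\log m}{m}+\frac1{\sqrt H}\Big)L\Big). \tag{9}$$

*Proof.* Skip over hubs when following parents. Both before and after reattachment, the parent of a target precedes it and has at least its rank. The construction is therefore a tree rooted at $\emptyset$. It has at most $k$ hubs.

After reattachment, a run of targets of one rank $i\ge0$ on a root path uses only original links. Its members have consecutive generations, and only the top one can have the chosen residue. The run thus has at most $B^2$ members. A root path has at most one target of rank $-1$. The depth is at most $2(HB^2+1)=2^{O(H)}$.

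*Rule (a) and reattachment.* If $\kappa=\Lambda$, then $\sigma_0<1$ and rule (a) is never used. Otherwise its edges have total Hamming length at most $2k\sigma_0\le L/B$. By Eqs. 5 and 8, the reattached edges have total length at most

$$\sum_{i=0}^{H-1}\frac{2L}{\sigma_iB^2}\cdot2\sigma_{i+1}=\frac{4HL}{B}.$$

Both totals are $O(L/\sqrt H)$.

*Rule (b).* For $x$ of rank $i$, take $y_x,v_x,a_x$ from Proposition A.1 with $Z=Z_i$. One candidate parent is $y_x$. Another is the proxy in $Z_i$ of the nearest predecessor of $x$, which lies within distance $3\sigma_i$ of $x$. The chosen edge therefore satisfies

$$\text{gain}+H^{3/2}\cdot\text{loss}\le a_x+H^{3/2}\min\{\pi(v_x),3\sigma_i\}. \tag{10}$$

The terms $a_x$ sum to at most $HL$ over all ranks. Let $E_1$ be the sum of the minima. By Eq. 8, terms with $\pi(v_x)<\sigma_i/H^2$ contribute at most $2L/H$. The nodes $v_x$ are distinct within a rank, so

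$$E_1\le\frac{2L}H+\sum_v\ \sum_{i:\,\sigma_i\le H^2\pi(v)}\min\{\pi(v),3\sigma_i\}. \tag{11}$$

*Rule (c).* Attaching a hub to $p_{i'}(y)$ instead of $y$ adds at most $2\sigma_{i'}$ to its gain and to its loss. Some child $x$ of this hub has $r_x\ge\sigma_{i'}$. The total addition to each is therefore at most $2E_2$, where

$$E_2:=\sum_{x\in X}\ \sum_{i:\,\sigma_i\le r_x}\sigma_i.$$

*Choice of shift.* As $i$ and the shift vary, the scales are distinct members of a geometric progression with ratio two. Summed over all shifts, the inner sum in Eq. 11 is at most $(7+2\log H)\pi(v)$, and the inner sum in $E_2$ is at most $2r_x$. Averaging over the $\beta$ shifts gives one with $E_1+E_2=O(L\log H/H)$.

For this shift, Eq. 10 sums to $O(HL)$. Rule (b) thus has gain $O(HL)$ and loss $O(L/\sqrt H)$. Adding the other contributions and Proposition A.2 proves Eq. 9. □

### A.3 Removing the Reversions

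**Proposition A.4 (Reversion elimination).** *Let a labelled tree with root $\emptyset$ have $\nu\ge2$ nodes, depth at most $\Delta$, gain $g$ and loss $\ell$. For every integer $b\ge2$, one can construct, in time polynomial in $b$ and the input size, a lineage that contains all its labels and costs at most*

$$\big(2+\log_b(2\Delta+2)\big)g+24\,b\,\ell\log\nu. \tag{12}$$

*Proof.* We build an ordered binary tree whose leaves are the nodes of the input tree. A *cluster* is the leaf set below one of its nodes.

*Construction.* Starting at the input root, repeatedly move to a child with the largest subtree. This gives a path $v_1,\dots,v_p$. List the following *atoms*: $v_1$, the subtrees hanging off the path at $v_1$, then $v_2$, the subtrees hanging off at $v_2$, and so on. Give each path node weight $1/p$, and each hanging subtree of $\nu'$ nodes weight $\nu'/\nu$. The total weight is at most two, and $\nu'\le\nu/2$.

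To split a list of at least two atoms with total weight $W$, lay the atoms out as consecutive half-open intervals in $[0,W)$. Each atom containing a point $iW/b$, $1\le i<b$, forms a part by itself. The maximal runs of other atoms form the remaining parts, each of weight at most $W/b$. There are at most $2b-1$ parts.

Join the parts from right to left, so that every final segment of parts is a cluster. Split each part with several atoms in the same way. Apply the whole construction recursively inside each hanging subtree.

*Two properties.* An atom of weight $\theta$ takes part in at most $1+\log_b(2/\theta)$ splits. Each split adds at most $2b$ to its depth.

First, the input subtree rooted at $v_j$ is the final segment of atoms that starts at $v_j$. It consists of $v_j$ and at most one cluster for each split involving $v_j$. The same holds within the recursion. Every input subtree is therefore an interval of leaves and a disjoint union of at most $\tau:=2+\log_b(2\Delta+2)$ clusters.

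Second, a hanging subtree takes part in at most $2+\log(\nu/\nu')\le3\log(\nu/\nu')$ splits. These bounds telescope through the recursion. A path node takes part in at most $3\log\nu$ splits. The binary tree thus has height at most $h:=12b\log\nu$.

*Cost.* Label each cluster by the intersection of its members' labels. This gives a lineage. A mutation is installed once for each maximal cluster all of whose members carry it. Its cost is therefore at most the size of any partition of its carriers into clusters.

In the input tree, the carriers form one connected component for each gain of the mutation. A component is a subtree with $j$ subtrees removed, one for each loss on an edge leaving it.

Start from the at most $\tau$ clusters of the full subtree. Whenever a cluster straddles one of the at most $2j$ boundaries of the removed intervals, replace it by its two children. At most $h$ clusters straddle any given boundary. Discarding the clusters inside removed intervals leaves a partition of the component into at most $\tau+2hj$ clusters. Summing over components and mutations proves Eq. 12. □

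### A.4 Proof of Theorem 1

Take the tree from Proposition A.3. If $k>\Lambda$, cut it as follows. Choose a deepest node with at least $\Lambda$ edges below it. Each of its child branches has at most $\Lambda$ edges, so some of them together form a piece with between $\Lambda$ and $2\Lambda$ edges. Detach this piece with a copy of its top node, and repeat while possible.

At most $2k/\Lambda$ pieces are detached. Giving each a new root $\emptyset$ adds gain at most $2k\le2L$. In either case, every piece now has at most $2\kappa+2$ nodes.

Apply Proposition A.4 to each piece with $b=\lfloor\sqrt m\rfloor$, and identify the roots. The ratio is

$$O\left((H+2^m\log m)\Big(1+\frac H{\log m}\Big)+\Big(\frac{\log m}{\sqrt m}+\sqrt{\frac mH}\Big)\log\kappa\right).$$

Since $H=\Theta(\sqrt{\log\kappa})$ and $\log m/\sqrt m=O(1/\log m)$, this gives Eq. 6. There are $k^{O(2^m)}$ fans, and all other steps take polynomial time.

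For (a), take $m$ to be a sufficiently large constant. This gives the first ratio, and also the second once $k$ exceeds a constant depending on $\varepsilon$. For smaller $k$, enumerate all binary trees on $X_0$. Such a tree costs $\sum_{x\in X}|x|-\sum_{v\text{ internal}}|v|$, so intersection labels are optimal and the enumeration finds $L$.

For (b), take $m=\max\{4,\lfloor\min\{\log\omega(k),\tfrac1{10}\log\log k\}\rfloor\}$. □

## B THEORETICAL FOUNDATION: THE LOWER BOUND

Notation introduced in this appendix is local to it. A graph $G=(V,E)$ defines $k=|E|$ targets $x_e:=V\setminus e$ over the mutation set $V$. Many targets share a nearby ancestor precisely when their edges span few vertices. Call a formula *far* if every assignment violates at least $\delta N$ clauses.

**Proposition B.1 (Gap instances).** *There is an absolute constant $C_0$ with the following property. For every integer $c\ge1$, there are $\gamma,\eta>0$ and a randomized reduction from formulas to graphs. For large $N$, it runs in time $2^{O(N/c)}$, with implied constant independent of $c$. With probability at least $0.9$:*

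*(i) If the formula is satisfiable, then $k\ge|V|\ge2^{\gamma N}$ and $L\le C_0k$.*

*(ii) If the formula is far, then every lineage containing $k'$ of the targets costs at least $\eta Nk'$.*

Sections B.1–B.4 prove this proposition. Throughout, $c$ is fixed, $N\to\infty$, and arithmetic on bits is over $\mathbb F_2$.

### B.1 A Locally Simulatable Encoding

**Gadgets and checks.** Put $q:=18\Delta_0+10$. A *variable gadget* consists of $q$ bits, called shares and indexed by $\mathbb Z_q$, whose sum represents the variable. For the $i$-th literal of a clause, let $\xi^i_a$ be the shares of its variable, with one fixed share flipped if the literal is positive. Then $\sum_a\xi^i_a=1$ exactly when the literal is false.

A *clause gadget* has one bit for each edge of the torus graph $\mathbb Z_q^3$. At each node $(a_1,a_2,a_3)$, impose the *check*

$$\text{sum of the six incident edge bits}=\xi^1_{a_1}\xi^2_{a_2}\xi^3_{a_3}. \tag{13}$$

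A check reads at most nine bits from at most four gadgets. The right-hand sides, which we call *charges*, sum to one exactly when the clause is violated. The left-hand sides always sum to zero. For a far formula, every setting of the bits therefore fails at least $\delta N$ checks.

**Honest encodings.** Given a satisfying assignment, choose the shares uniformly subject to their sums. Then choose the bits of each clause gadget independently and uniformly subject to Eq. 13. This is possible because parity constraints on a connected graph are solvable whenever the charges sum to zero.

**Lemma B.2 (Simulation).** *Given a formula and at most nine positions in each gadget, a polynomial-time procedure samples values for those positions. If the formula is satisfiable, the values have the same joint law as in an honest encoding.*

*Proof.* In a clause gadget, mark on each axis the coordinates of the endpoints of the requested edges. At most $18<q$ values per axis are marked. Delete the requested edges.

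Every coordinate plane at an unmarked value remains intact, and planes belonging to different axes meet. These planes thus lie in one *main* component. Every node outside it has three marked coordinates.

A setting of the requested bits extends to a solution exactly when, for each component, the requested bits on edges leaving it sum to its total charge. All such settings have equally many extensions. The equation for the main component follows from the others. Given the shares, the requested bits are therefore uniform subject to the other equations.

These equations involve only shares with marked indices. They are solvable for all values of those shares, since any parity defect can be placed in the main component.

For each variable, at most $18\Delta_0+9<q$ shares are requested or marked. These shares are independent and uniform. Sample them, and then sample the requested edge bits by linear algebra. □

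### B.2 The View Graph

**Packing.** Pad each gadget with zeros to $g_0:=3q^3$ bits. Group the gadgets into $J=\Theta(N/c^2)$ blocks of $c^2$ gadgets, adding all-zero gadgets if necessary. Put $d:=g_0c$ and $t:=9$.

Represent each block by a $d\times d$ matrix $M$, divided into a $g_0\times g_0$ array of $c\times c$ tiles. The $i$-th diagonal tile holds the $i$-th bits of the block's gadgets. In an honest encoding, all off-diagonal tiles are independent and uniform. Each block also has an independent uniform mask $P\in\mathbb F_2^{d\times t}$.

**Views.** A *view* specifies a question and an answer in every block:

| Side | Question | Answer | Honest answer |
|---|---|---|---|
| Left | $U\in\mathbb F_2^{t\times d}$ of rank $t$ | $A\in\mathbb F_2^{t\times d}$, $A'\in\mathbb F_2^{t\times t}$ | $A=UM$, $A'=UP$ |
| Right | $Z\in\mathbb F_2^{d\times t}$ | $Y\in\mathbb F_2^{d\times t}$ | $Y=MZ+P$ |

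A view has at most $\lambda:=J(2td+t^2)=\Theta(N/c)$ bits. Let $Q_{\rm L}$ and $Q_{\rm R}=2^{dtJ}$ be the numbers of complete left and right questions. A left and a right view are *compatible* if, in every block,

$$AZ+A'=UY. \tag{14}$$

Honest views of the same encoding are compatible.

If a row of $U$ is the unit vector $e_i$, the corresponding row of $A$ *exposes* claimed values for row $i$ of $M$. A left view is *legal* if there is no check whose bits are all exposed with values that fail it. Honest left views are legal.

**Simulating left answers.** Let $\mathcal E_i\subseteq\mathbb F_2^d$ be the coordinate subspace of the $i$-th row of tiles. Suppose that the row space of $U$ meets $\mathcal E_i$ only in zero. Then the columns of $U$ outside these coordinates have rank $t$. The off-diagonal tiles therefore make the $i$-th group of columns of $UM$ uniform, independently of the gadget bits and of the other column groups.

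The subspaces $\mathcal E_i$ form a direct sum, so at most $t$ of them meet the row space nontrivially. Replacing all other diagonal tiles by zero does not change the law of the answer. By Lemma B.2, we can sample the honest answer to any left question without knowing a satisfying assignment.

**Equalizing probabilities.** For a satisfiable formula and a left view $v$, let $\mu(v)$ be the probability that the honest answer to its question is its answer.

For each left question, draw $2^{7\lambda}$ simulated answers, and let $\widehat\mu$ denote the empirical frequencies. Group the legal views by the intervals $\widehat\mu\in(2^{-j},2^{1-j}]$, $1\le j\le2\lambda$. Let $\mathcal L$ be a group with the largest total frequency.

If the formula is satisfiable, Hoeffding's inequality gives $\max|\widehat\mu-\mu|\le2^{-3\lambda}$ with probability $1-o(1)$. The frequencies sum to $Q_{\rm L}$, and ungrouped views contribute at most $2^{-\lambda}$. On that event,

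$$\max_{\mathcal L}\mu\le8\min_{\mathcal L}\mu,\qquad \sum_{v\in\mathcal L}\mu(v)\ge\frac{Q_{\rm L}}{8\lambda}. \tag{15}$$

**The output graph.** Let $\Gamma$ be the bipartite compatibility graph between $\mathcal L$ and all right views. Put $\Psi:=2^{\gamma N}$, where $\gamma$ comes from Lemma B.3 and is small enough that $\Psi^2\le\min\{Q_{\rm L},Q_{\rm R}\}$.

Independently keep each left vertex with probability $\Psi/Q_{\rm L}$ and each right vertex with probability $\Psi/Q_{\rm R}$. Add $\lceil\Psi\rceil$ isolated vertices to the induced graph, and output the result $G$. The reduction takes time $2^{O(\lambda)}$.

### B.3 Far Formulas Allow Little Sharing

**Lemma B.3 (Biclique containers).** *There is $\gamma=\gamma(c)>0$ such that every far formula has a family of at most $2^{(2d+t)^2J}$ pairs $(\mathcal A,\mathcal B)$ of sets of views with the following properties. Every biclique of $\Gamma$ with nonempty sides is contained in some pair, and every pair satisfies*

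$$|\mathcal A|\,|\mathcal B|\le2^{-8\gamma N}Q_{\rm L}Q_{\rm R}. \tag{16}$$

*Proof.* Choose a subspace $W_b\subseteq\mathbb F_2^{2d+t}$ for each block $b$. Let $\mathcal A$ contain the legal left views whose rows $(u,a,a')$ of $[U\,|\,A\,|\,A']$ lie in $W_b$ in every block. Let $\mathcal B$ contain the right views that satisfy $aZ+a'=uY$ for all $(u,a,a')\in W_b$ in every block. Keep the pairs with both sets nonempty. Taking spans of rows shows that each biclique lies in one of them.

Fix a pair. Since $\mathcal B\ne\emptyset$, a vector $(0,0,a')\in W_b$ must have $a'=0$. The right-hand equations thus have rank $j_b:=\dim W_b$ in each of the $t$ columns. They have $2^{t(2d-j_b)}$ solutions in block $b$.

Let $\rho_b\ge t$ be the dimension of the projection of $W_b$ to the coordinate $u$. Put $\phi(\rho):=\prod_{i=0}^{t-1}(1-2^{i-\rho})$, which is strictly increasing for $\rho\ge t$. There are $2^{tj_b}\phi(\rho_b)$ tuples of $t$ vectors in $W_b$ with linearly independent $u$-parts. Since $Q_{\rm L}=(2^{td}\phi(d))^J$,

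$$\frac{|\mathcal A||\mathcal B|}{Q_{\rm L}Q_{\rm R}}=\Pr\{\text{legal}\}\prod_b\frac{\phi(\rho_b)}{\phi(d)}. \tag{17}$$

The probability refers to choosing such a tuple uniformly and independently in each block.

Call a block *full* if $\rho_b=d$. In a full block, choose a vector $(e_i,a_i,a_i')\in W_b$ for each $i$, and let $a_i$ be row $i$ of $M$. In the other blocks, set $M=0$. The resulting gadget bits fail at least $\delta N$ checks.

A check meets at most four blocks, and a block meets at most $\Delta_0q^3c^2$ checks. We can therefore select at least $\delta N/(4\Delta_0q^3c^2)$ failed checks that meet pairwise disjoint sets of blocks.

If a selected check meets a block that is not full, that block contributes a factor of at most $\phi(d-1)/\phi(d)<1$ to Eq. 17.

Otherwise, the check's bits lie in at most $t$ rows of each of its blocks. In each block, some tuple of $t$ chosen vectors exposes these rows. All these tuples are drawn with probability at least $2^{-8dt}$, and the view is then illegal. These events are independent across selected checks.

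Each selected check thus contributes a factor bounded away from one, by an amount depending only on $c$ and $\Delta_0$. This proves Eq. 16. □

**Lemma B.4 (Local sparsity).** *There are constants $r,D$, depending on $c$, such that the following holds for a far formula with probability $1-o(1)$. Every set of $u\le S:=\Psi^{1/(4r)}$ vertices of $G$ spans at most $Du$ edges.*

*Proof.* Sample the vertices in two stages. The first uses probabilities $\Psi^2/Q_{\rm L}$ and $\Psi^2/Q_{\rm R}$. The second keeps each survivor with probability $1/\Psi$.

By Eq. 16, each container has a side whose expected number of first-stage survivors is at most $\Psi^{-2}$. That side retains $r$ or more vertices with probability at most $\Psi^{-2r}$. For a sufficiently large constant $r$, a union bound shows that the first-stage graph has no $K_{r,r}$ with probability $1-o(1)$. Fix such a graph. Any $r$ of its vertices have fewer than $r$ common neighbours.

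This graph has at most $n_0:=2^{\lambda+1}$ vertices. Choose a constant $\zeta\in(0,1)$ with $(n_0+1)^\zeta\le\Psi$. Choose $D$ so that $\Pr\{\mathrm{Bin}(D,\zeta/8)<r\}\le\zeta/8$.

Consider a set $I$ of $u\le S$ vertices that induces minimum degree at least $D$. Pick each member with probability $\zeta/8$, and then add every member with fewer than $r$ picked neighbours. By averaging, there is $I_0\subseteq I$ with $|I_0|\le\zeta u/4$ such that every other member of $I$ has at least $r$ neighbours in $I_0$.

There are at most $\Psi^{u/4}$ choices of $I_0$. Given $I_0$, the set $I$ lies in a determined set of at most $u+ru^r\le2r\Psi^{1/4}$ vertices. Hence there are at most $(2r\Psi^{1/2})^u$ such sets $I$.

The probability that any of them survives the second stage is at most $\sum_{u\ge1}(2r\Psi^{-1/2})^u=o(1)$. Finally, a set of $u$ vertices that spans more than $Du$ edges contains a nonempty subset inducing minimum degree at least $D$. □

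*Proof of Proposition B.1(ii).* Contract zero-cost edges, and subdivide the others into single mutations. The cost is now the number of non-root nodes.

Fix an integer $2\le u\le S<|V|$. Each target in the lineage has a non-root ancestor, possibly itself, that lacks exactly $u$ mutations. By Lemma B.4, such a node is an ancestor of at most $Du$ targets. The cost is therefore at least

$$\sum_{u=2}^{\lfloor S\rfloor}\frac{k'}{Du}\ge\frac{k'(\ln S-1)}D\ge\eta Nk'$$

for a suitable $\eta=\eta(c)>0$. □

### B.4 Satisfiable Formulas Allow Constant Cost per Target

*Proof of Proposition B.1(i).* Condition on Eq. 15. All implied constants in this proof are absolute once $N$ is large.

*Uniform coverage.* The honest views of a random encoding form a biclique in $\Gamma$. Its right side has exactly $Q_{\rm R}$ vertices, and its left side has expected size at least $Q_{\rm L}/(8\lambda)$.

Given $M$ and an honest left answer, the right answer $MZ+P$ is uniform over the $2^{t(d-t)}$ solutions of Eq. 14. An edge with left endpoint $v$ therefore belongs to the biclique with probability $\mu(v)2^{-t(d-t)J}$. By Eq. 15, these probabilities all lie in $[\theta,8\theta]$ for some $\theta\in(0,1]$.

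*Number of targets.* Let $n_{\rm L},n_{\rm R}$ be the expected numbers of surviving left and right vertices, and put $\bar k:=\mathbb Ek$. Each left view is compatible with a fraction $2^{-t^2J}$ of the right views. Hence $\bar k=2^{-t^2J}n_{\rm L}n_{\rm R}$.

The honest $A'$ is uniform, so $\mu\le2^{-t^2J}$. Equation 15 then gives $n_{\rm L}\ge2^{t^2J}\Psi/(8\lambda)$. Also $n_{\rm R}=\Psi Q_{\rm R}\ge2^{t^2J}\Psi$. It follows that $n_{\rm L}+n_{\rm R}=o(\bar k)$ and $\mathbb E|V|=o(\bar k)$.

Disjoint edges survive independently, so $\operatorname{Var}k\le\bar k(1+n_{\rm L}+n_{\rm R})=o(\bar k^2)$. Thus $k\ge\bar k/2\ge|V|$ with probability $1-o(1)$. It remains to prove $\mathbb EL=O(\bar k)$.

*Covering by boxes.* Draw $\lceil(\ln\lambda)/\theta\rceil$ independent honest bicliques, independently of the vertex sampling. Let $F_i$ contain the edges of $G$ first covered by biclique $i$, and let $F_\infty$ contain those never covered. Then

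$$\mathbb E|F_i|\le8\theta(1-\theta)^{i-1}\bar k,\qquad \mathbb E|F_\infty|\le\bar k/\lambda. \tag{18}$$

Let $s$ be the power of two in $[\lambda^2,2\lambda^2)$. Divide each surviving side of biclique $i$ into as few groups of size at most $s$ as possible. A left group and a right group form a *box*. Let $\nu_i$ be the number of boxes.

The two surviving side sizes are independent, and both have mean at least $s$. Their expected product is at most $8\theta\bar k$. Therefore

$$\mathbb E\nu_i\le32\theta\bar k/s^2. \tag{19}$$

*Building within a box.* Suppose that a box contains $f$ edges of $F_i$. Start from the intermediate that lacks exactly the box's vertices. Halve both sides recursively, and build the corresponding intermediate for each sub-box that contains one of the $f$ edges.

At level $j$, there are at most $\min\{4^j,f\}$ such sub-boxes, each costing at most $2s/2^j$. The total is at most $8s\sqrt f$. By Cauchy–Schwarz and Eqs. 18–19, the expected cost over all boxes is at most

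$$8s\sum_i\sqrt{\mathbb E\nu_i\ \mathbb E|F_i|}\le128\,\theta\bar k\sum_{i\ge1}(1-\theta)^{(i-1)/2}\le256\,\bar k. \tag{20}$$

*Reaching the boxes.* List the vertex sets of the boxes with $f>0$, together with the edges of $F_\infty$. There are at most $k\le2^{2\lambda}$ listed sets. Their expected total size is at most

$$2s\sum_i\mathbb E\nu_i+2\bar k/\lambda=O(\bar k/\lambda).$$

Place them at the leaves of a balanced binary tree. Label each node by the complement of the union of the sets below it, and attach the top to $\emptyset$ at cost at most $|V|$.

Each of the at most $2\lambda$ levels costs at most twice the total size of the listed sets. The expected cost of this part is therefore $O(\bar k)$. With Eq. 20, we obtain $\mathbb EL=O(\bar k)$, and Markov's inequality completes the proof. □

### B.5 Proofs of the Remaining Guarantees

*Proof of Theorem 2.* Suppose that a polynomial-time algorithm has ratio $\alpha(k)=o(\log k)$. By repetition, assume that it succeeds with probability at least $0.9$. Run it on the output of Proposition B.1. Accept if it returns a valid lineage of cost less than $\eta Nk$.

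A far formula is accepted with probability at most $0.1$. For a satisfiable formula, the event in (i) gives $k\to\infty$ and $\log k=O(N)$. Thus $\alpha(k)C_0<\eta N$ for large $N$, and we accept with probability at least $0.81$.

The total time is $2^{O(N/c)}$, with implied constant independent of $c$. A sufficiently large fixed $c$ contradicts Gap-ETH. □

*Proof of Corollary 3.* For (a), let $X$ be the set of condition-wise best reachable sequences. A tree with $\Phi_R=1$ has all of them as leaves. Hence $k\le\min\{K,R\}$ and $L\le wR$.

Apply Theorem 1(a) and designate one occurrence of each target. Prune branches without designated nodes, and suppress undesignated non-root nodes with one child. At most $2k$ edges remain.

Dividing the edges into rounds uses at most $(1+\varepsilon\log k)L/w+2k$ rounds. An internal target can be made a leaf by repeating the round that created it, which adds at most $k$ rounds in total. This gives the stated bound.

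For (b), use the library $\{\emptyset\}\cup\{x_e:e\in E\}$ and one condition per edge. In condition $e$, give $x_e$ utility one and all other sequences utility zero. Set $K=k$, $w=1$ and $R=\lceil C_0\rceil k$.

In case (i) of Proposition B.1, the promise holds, $U_R=1$ and $G_R=1/k$. A tree with $\Phi_R\ge\varphi_0$ then contains $k'\ge\varphi_0k$ targets. If it costs at most $\alpha(k)R$, its cost is less than $\eta Nk'$ for large $N$. No tree has this property in case (ii). The argument for Theorem 2 now applies. □

*Proof of Corollary 4.* Given sets $A_1,\dots,A_k\subseteq V$, take the targets $V\setminus A_i$. Repeated or empty targets attach at zero cost. Fix a binary merge tree, label each node by the complement of its union, and attach its top to $\emptyset$. These labels are optimal for this tree shape. Summing edge costs gives

$$\text{merge cost}=\text{lineage cost}+2\sum_i|A_i|-|V|.$$

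Every lineage can be put in this form without increasing its cost. With $V=\bigcup_iA_i$, the offset is nonnegative, so approximation ratios transfer to merging.

For hardness, take the $A_i$ to be the edges of $G$, and reject if $|V|>k$. Otherwise the offset lies between $0$ and $4k$, which preserves the gap in Proposition B.1. □

## C FURTHER DISCUSSION

### C.1 Limitations

**Scope of the guarantees.** The algorithm builds prescribed variants. It does not choose among overlapping specialists or allocate assays. Both theorems assume irreversible mutations and unrestricted intermediates. The lower bound is conditional on Gap-ETH and concerns worst-case instances with many leaves, so it does not conflict with good performance of beam search on small repertoires. The exponent in HERON's running time is doubly exponential in $1/\varepsilon$, and we make no claim of practical efficiency.

### C.2 Future Work

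**Joint selection and time trade-offs.** It remains open whether a budget multiplier of $\varepsilon\log K+O_\varepsilon(1)$ suffices to match the best repertoire when only some of the condition-wise best variants are jointly affordable. The optimal dependence of the running-time exponent on $\varepsilon$ is also open. Theorem 1 bounds it from above, and Proposition B.1 shows that it must diverge as $\varepsilon\to0$ under Gap-ETH.
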